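# EXACT LEAST MEDIAN OF SQUARES FITTING IN RANDOMIZED o(n²) TIME FOR DATA OF BOUNDED PRECISION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We consider the exact computation of the least median of squares line for $n$ points whose coordinates are rationals of $B$ bits. Steele and Steiger gave an $O(n^3)$ algorithm, and the best worst-case bound since 1990 has been $O(n^2)$. For every $\varepsilon>0$ we give a randomized algorithm with expected time $O(n^2B^{\varepsilon}/w)$ on a random access machine with $w$-bit words. Here $\log_2 n\le w\le B\le n^{\delta}$, for some $\delta>0$ depending on $\varepsilon$. On every such input the result is an exact global minimizer with probability $1-o(1)$. In particular, data of polylogarithmic precision are fitted in expected time $O(n^2/(\log n)^{1-\varepsilon})$. The same factor is saved over the known $O(n^d)$ bound in each fixed dimension $d$.

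## 1 INTRODUCTION

Fix $d\ge2$, and let $(x_i,y_i)$, $1\le i\le n$, be points with $x_i\in R^{d-1}$ and $y_i\in R$. A parameter $\theta=(\alpha,\beta)\in R^d$ has residuals $r_i(\theta)=y_i-\alpha-\beta\cdot x_i$. For a given $h$, $1\le h\le n$, we wish to minimize

(1) $$f(\theta)=\text{the } h\text{-th smallest of } |r_1(\theta)|,\ldots,|r_n(\theta)|.$$

The choice $h=1+\lfloor n/2\rfloor$ gives the least median of squares fit of Rousseeuw [17], also called the minimum median squared residual fit. It is valued because it withstands contamination of nearly half the sample. It is hard to compute because $f$ is far from convex.

For $d=2$, Steele and Steiger [21] characterized the local minima of $f$, showed that there can be quadratically many, and found the best one in time $O(n^3)$. Souvaine and Steele [20] lowered this to $O(n^2\log n)$, and Edelsbrunner and Souvaine [13] to $O(n^2)$. For general $d$, Erickson, Har-Peled and Mount [14] obtained $O(n^d\log n)$, and Bernholt [5] obtained expected time $O(n^d)$. These bounds count arithmetic operations. We know of no better worst-case bound in the literature, even for coordinates that are integers of $O(\log n)$ bits.

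Several neighboring problems have yielded. Baran, Demaine and Pătraşcu [2] saved logarithmic factors for integer 3SUM by packing hash values into words, and Chan [7] saved such factors for some 3SUM-hard geometric problems. Alman and Vassilevska Williams [1] recently solved 3SUM in truly subquadratic time. Dutta, Polak and Schmidt [12] used their algorithm to detect three collinear points in truly subquadratic time, for integer coordinates bounded by $n^c$, $c<3/2$. No reduction from (1) to these problems is known to us.

We use the word RAM. Words have $w$ bits, arithmetic and bitwise operations on words take unit time, and random bits are available.

> **Theorem.** Fix $d\ge2$ and $\varepsilon>0$. There are a constant $\delta>0$ and a randomized algorithm with the following property. Suppose $\log_2n\le w\le B\le n^\delta$, and that the coordinates of the data are rationals whose numerators and denominators have at most $B$ bits. Then, for every $h$, the algorithm runs in expected time
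> $$O(n^dB^{\varepsilon}/w)$$
> and returns an exact global minimizer of $f$ with probability at least $1-2^{-B^{\delta}}$.

The probability and the expectation refer only to the algorithm's own choices. The data need not be random or in general position. Two cases follow at once, the second by rescaling $\varepsilon$.

> **Corollary.** If the numerators and denominators occupy $O(1)$ words and $\log_2 n\le w\le n^{o(1)}$, the expected time is $O(n^d/w^{1-\varepsilon})$. If they have $(\log n)^{O(1)}$ bits and $w\ge\log_2 n$, it is $O(n^d/(\log n)^{1-\varepsilon})$. In both cases the fit is exact with probability $1-o(1)$.

A quadratic algorithm in the plane performs about $n^2$ orientation tests. Each test works on numbers that already fill a word, so there seems to be no room to do several at once. Reduction modulo a small prime shortens a test for equality, but it destroys signs. In Section 2 we show that, in a large batch, an orientation test on $B$-bit points costs only an arbitrarily small power of $B$ in Boolean gates. A machine word can then run $w$ copies of the circuit. Section 3 reduces the minimization of (1) to such batches.

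Several ideas are borrowed. The Lookup Lemma is a version of the thin matrix product technique of Alman and Vassilevska Williams [1], which builds on Schönhage [18] and Coppersmith [10]. We prove it because we need a particular range of parameters and a form suited to circuits. Locating the leading digit of a sum by binary search on residues comes from Nisan's protocol for threshold gates [16]. The passage from decision to optimization is Chan's technique [6], which Bernholt [5] applied to this problem. Our contribution is the batched computation of signs and its use in minimizing (1).

Throughout, $\varepsilon<1$ and $\gamma=\varepsilon/6$. Constants may depend on $d$ and $\varepsilon$, and $n$, hence $B$, is taken to be large. An integer is *short* if it has $O(B)$ bits, and a rational is short if its numerator and denominator are. An arithmetic operation on short numbers takes time $O(B^2)$. The symbol $\tilde O$ hides powers of $\log B$.

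## 2 STRUCTURE AND CIRCUITS

We begin with inner products. There are $N^2$ of them between two families of $N$ vectors, but a table with far fewer entries gives quick access to each one.

> **Lookup Lemma.** There is a constant $C$ with the following property. Let $D\ge4$ be a power of 4, let $N\ge D^C$, and let $u_1,\ldots,u_N,v_1,\ldots,v_N$ be vectors of length $D$ over a commutative ring. A fixed sequence of $O(N^2/D)$ ring operations produces a table, with fixed keys of $O(\log N)$ bits, such that each $\langle u_a,v_b\rangle$ is a sum of $O(D^\gamma)$ terms. Each term is a table entry or a product of two entries. The keys for the $\nu$-th term can be computed from $a,b,\nu$ in $(\log N)^{O(1)}$ bit operations.

**Proof:** Take seven left variables $\lambda_1,\lambda_2,\lambda_3$ and $\mu_{ij}$, $i,j\le2$, and seven right variables $\lambda'_j$, $\mu'_{ij}$ of the same kind. Extend the notation by

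$$\mu_{i3}=0,\quad \mu_{3j}=-\mu_{1j}-\mu_{2j},\qquad \mu'_{3j}=0,\quad \mu'_{i3}=-\mu'_{i1}-\mu'_{i2}.$$

The columns of $\mu$ and the rows of $\mu'$ then sum to zero. Define ten bilinear forms of rank one,

$$G_{ij}=(\lambda_i+\mu_{ij})(\lambda'_j+\mu'_{ij})\quad(i,j\le3),\qquad G_0=-\Big(\sum_i\lambda_i\Big)\Big(\sum_j\lambda'_j\Big).$$

Adding them gives the identity that underlies Schönhage's construction,

(2) $$G_*:=G_0+\sum_{i,j\le3}G_{ij}=\sum_{i,j\le2}\mu_{ij}\mu'_{ij}.$$

Call the nine letters $ij$ *ordinary*, and the letters $0$ and $*$ *special*. For a string $\sigma$ of $L$ letters, let $G_\sigma$ be the tensor product of the corresponding forms. Its arguments $X$ and $Y$ are arrays indexed by strings of $L$ left variables and $L$ right variables, respectively. If $\sigma$ has no star, then $G_\sigma(X,Y)=\varphi_\sigma(X)\psi_\sigma(Y)$, where $\varphi_\sigma,\psi_\sigma$ are linear forms with coefficients $0,\pm1$.

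Write $D=4^k$. Choose $\vartheta\in(0,1)$ with $(9e/\vartheta)^\vartheta\le4^\gamma$, and then an integer $\Lambda$ with $(9/\Lambda)^\vartheta\le1/80$. Put

$$t=\lceil\vartheta k\rceil,\qquad L=(\Lambda+1)k,\qquad \kappa=\Big\lfloor\tbinom Lk^{1/2}\Big\rfloor,\qquad N_0=\kappa3^{L-k}.$$

Define $C$ by $D^C=70^LD$; it does not depend on $k$, and $N\ge N_0$. Split each family of vectors into bands of $N_0$, padding the last band with zero vectors. Within a band, index the vectors by pairs $(s,\mathbf i)$ with $1\le s\le\kappa$ and $\mathbf i\in\{1,2,3\}^{L-k}$. Index the $D$ coordinates by strings $\mathbf c\in(\{1,2\}^2)^k$. Assign the first $\kappa^2$ of the $k$-subsets of $\{1,\ldots,L\}$, in lexicographic order, to the pairs $(s,s')$, and call them $Q(s,s')$.

A band of $u$'s defines an array $X$ as follows. Consider the string that has the $\mu$-variables named by $\mathbf c$ in the positions $Q(s,s')$, and the $\lambda$-variables named by $\mathbf i$ in the other positions. At this string, $X$ equals coordinate $\mathbf c$ of $u_{(s,\mathbf i)}$. All remaining entries are zero. A band of $v$'s defines $Y$ in the same way, using coordinate $\mathbf c$ of $v_{(s',\mathbf j)}$.

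Given $a=(s,\mathbf i)$ and $b=(s',\mathbf j)$, let $\sigma$ have stars on $Q(s,s')$ and the ordinary letters $i_1j_1,i_2j_2,\ldots$ elsewhere. Then

(3) $$G_\sigma(X,Y)=\langle u_a,v_b\rangle.$$

Indeed, by (2), every monomial of $G_\sigma$ has matching $\mu$- and $\mu'$-variables in the $k$ starred positions. A nonzero entry of $X$ or $Y$ has exactly $k$ such variables. So in every other position only the term $\lambda_i\lambda'_j$ contributes, and (3) follows.

Now use (2) to replace the leftmost star of $\sigma$ by each of the other ten letters, and repeat on the resulting strings. Stop when a string has no star, or when $t$ of its stars have become ordinary letters. A final string is determined by which stars became ordinary and by the letters they received. Hence (3) becomes a sum of at most

$$\sum_{l\le t}\binom kl9^l\le(9ek/t)^t=O(D^\gamma)$$

terms. Each belongs to a string with no star or to a string with exactly $k-t$ special letters.

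The table therefore has two parts. The first holds $\varphi_\sigma(X)$ and $\psi_\sigma(Y)$ for every band and every $\sigma$ without a star. It costs $O(70^L)$ operations per band, and $O(N^2/D)$ in all.

The second holds $G_\sigma(X,Y)$ for every pair of bands and every $\sigma$ with exactly $k-t$ special letters. There are at most $\binom L{k-t}2^k9^{L-k+t}$ such strings. By (2), each value is a sum of at most $10^k$ products of entries from the first part. Since

$$\binom L{k-t}\le\Lambda^{-t}\binom Lk,\qquad \binom Lk9^{L-k}\le4N_0^2,$$

the cost per pair of bands is $O(N_0^2\,20^k(9/\Lambda)^t)=O(N_0^2/D)$.

A key consists of band numbers and a string $\sigma$, and $L=O(\log N)$. The rules above compute it in time polynomial in $\log N$. ■

From now on let $N=\lceil B^{C+5}\rceil$ and $\rho=\lceil B^\gamma\rceil$. For points $(\xi_a,\eta_a)$, $1\le a\le N$, write

(4) $$\Delta(a,b,c)=\xi_a\eta_b+\xi_b\eta_c+\xi_c\eta_a-\xi_b\eta_a-\xi_c\eta_b-\xi_a\eta_c.$$

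This is the orientation determinant, and it is unchanged by translation of the points. What matters here is that each of its terms involves only two points.

> **Sign Lemma.** For each prime $p$ of $\rho$ bits one can construct, in time $B^{O(1)}$, a Boolean circuit with $\tilde O(N^2B^{3\gamma})$ gates that does the following. Its input is an encoding of $N$ points with short rational coordinates, computable in time $O(NB^4)$, together with $N^2$ triples of indices. For any given points, and for all but $O(N^3B^3)$ primes $p$, it outputs the sign $-$, $0$ or $+$ of $\Delta$ for every triple, however the triples are chosen.

**Proof:** Let the numerators and denominators be less than $2^g$ in absolute value, where $g=\Theta(B)$. A nonzero $\Delta$ then exceeds $2^{-6g}$ in absolute value. Put

$$X_a=\lfloor2^{8g}(\xi_a+2^g)\rfloor,\qquad Y_a=\lfloor2^{8g}(\eta_a+2^g)\rfloor.$$

These integers lie in $[0,2^{9g+1})$. Let $D$ be the least power of 4 that is at least $9g+1$, and let $j_0=9g+4$. Then $D=\Theta(B)$ and $N\ge D^C$. Rounding lowers each of the six products by less than $2^{9g+2}$. So the determinant (4) formed from the $(X_a,Y_a)$ differs from $2^{16g}\Delta$ by less than $2^{j_0}$.

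Let $X_{a,i}$ be the $i$-th binary digit of $X_a$. For $j_0\le j\le2D$ define the truncated product

(5) $$P_j(a,b)=\sum_{i=0}^{D-1}X_{a,i}\,\lfloor2^{i-j}Y_b\rfloor.$$

It satisfies $0\le2^{-j}X_aY_b-P_j(a,b)<D$. Let $H_j=H_j(a,b,c)$ be the signed sum of six truncated products that corresponds to (4). Then

(6) $$|H_j-2^{16g-j}\Delta|<3D+1\le4D.$$

Call $j$ *small* for the triple if $|H_j|\le4D$. If $\Delta=0$, then $j_0$ is small. If $\Delta\ne0$, then $|2^{16g-j_0}\Delta|>2^{g-4}>8D$, so $j_0$ is not small. The index $2D$ is always small, because $H_{2D}=0$.

When $\Delta\neq0$, perform a binary search that keeps its lower end not small and its upper end small. Monotonicity is not needed. After $O(\log D)$ steps it finds a $j$ that is not small, with $j+1$ small. Applying (6) to both indices gives

(7) $$4D<|H_j|<20D,\qquad \operatorname{sign}H_j=\operatorname{sign}\Delta.$$

We carry out this search modulo $p$. Call $p$ *bad* if it divides a nonzero number $H_j(a,b,c)-z$ with $|z|\le4D$, for some $j,a,b,c$ and integer $z$. There are $O(N^3D^2)$ such numbers, each of $O(D)$ bits, so there are $O(N^3B^3)$ bad primes. For any other $p$, the index $j$ is small exactly when the residue of $H_j$ of least absolute value lies in $[-4D,4D]$. Since $p>40D$, the final residue equals $H_j$ by (7), and so gives the sign.

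It remains to build the circuit. For fixed $j$, (5) is the inner product of a vector depending only on $a$ with a vector depending only on $b$. These vectors, reduced modulo $p$, are the encoding of the points. They contain $O(ND^2)$ residues and take time $O(NB^4)$ to compute. Apply the Lookup Lemma for every $j$, and append $j$ to the keys. The combined table has $O(N^2)$ entries and costs $O(N^2\rho^2)$ gates.

Run the $N^2$ binary searches in step. One step asks for $6N^2$ inner products, and hence for $O(N^2D^\gamma)$ table entries. Their keys cost $\tilde O(1)$ gates each. To fetch the entries:

- sort the requests and the table together by key, placing each entry before the requests for it;
- copy the values forward in one scan;
- sort the requests back to their original places.

Batcher's network [3] sorts $m$ records in $O(\log^2m)$ layers of disjoint comparators. So fetching costs $\tilde O(N^2D^\gamma\rho)$ gates. The products and sums cost $O(N^2D^\gamma\rho^2)$. There are $O(\log D)$ steps, which gives the stated size. The wiring depends only on $B$ and $p$, and can be written down in time polynomial in $N$. ■

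A *block* is a list of at most $N$ closed halfplanes with short integer coefficients, each with an integer weight between $0$ and $N$. Its *depth* is the largest total weight of halfplanes containing a common point.

> **Main Lemma.** Given $M$ blocks, one can compute a number for each in total expected time
> $$O(MN^2B^{4\gamma}/w)+B^{O(1)}.$$
> For each fixed block, the number equals its depth with probability at least $1-2^{-B^\gamma/2}$.

**Proof:** Pad each block to length $N$ with halfplanes of weight zero. Apply a shear whose integer parameter exceeds all coefficients in absolute value, so that no boundary is vertical. Halfplane $b$ is then $\pm(y-\xi_bx-\eta_b)\ge0$, with $\xi_b,\eta_b$ short rationals. Compute the ranks of the $\xi_b$ and of the $\eta_b$, giving equal numbers equal ranks.

A point can be moved until it first meets a boundary without leaving any halfplane. So the depth is attained on some boundary line $a$. On that line, halfplane $b$ cuts out everything or nothing if $\xi_a=\xi_b$. Otherwise it cuts out a closed ray whose endpoint has abscissa

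$$z_{ab}=-\frac{\eta_b-\eta_a}{\xi_b-\xi_a}.$$

The case that occurs, and the direction of the ray, are determined by the ranks and the sign attached to $b$. Moreover

(8) $$z_{ab}-z_{ac}=\frac{\Delta(a,b,c)}{(\xi_b-\xi_a)(\xi_c-\xi_a)}.$$

For all $a$ at once, sort the indices $b$ by $z_{ab}$ using Batcher's network. Put left endpoints first in a tie, and put the indices with $\xi_b=\xi_a$ last. The records have only $O(\log N)$ bits. A layer of the $N$ networks makes at most $N^2$ comparisons, and by (8) one copy of the circuit of the Sign Lemma settles them all.

Now scan each sorted list. Begin with the weight of the halfplanes containing the far left end of the line. Add the weight at each left endpoint, and subtract it at each right endpoint. The largest running total over all lists is the depth. The whole computation is one circuit with $\tilde O(N^2B^{3\gamma})=O(N^2B^{4\gamma})$ gates.

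Draw $p$ uniformly from the primes of $\rho$ bits, in expected time $B^{O(1)}$. There are $\Omega(2^\rho/\rho)$ of these, and only $B^{O(1)}$ are bad for a given block. This gives the probability bound.

The same circuit serves every block. Take the blocks $w$ at a time and store one word per wire, with one bit for each block. A gate is then evaluated for all $w$ blocks by one bitwise operation. Preparing the input of a block, and inserting its bits one at a time, takes $O(NB^4)$ steps. This is $O(N^2/w)$, because $N\ge B^5$ and $w\le B$. ■

## 3 RANDOMIZED ALGORITHMS FOR THE FIT

We shall use three known results.

**(A) Planar cuttings** [8, 4, 15]. Given $m$ nonvertical lines and $1\le r\le m$, one can divide the plane into trapezoids, possibly unbounded or triangular, so that the interior of each is met by at most $m/r$ of the lines. The expected number of trapezoids is $O(r^2)$. They are found, with their lists of lines, in $O(mr)$ expected arithmetic operations. Each is bounded by at most two given lines and at most two verticals through crossing points, so short input leads to short numbers. Coincidences among the lines are resolved by infinitesimal translations.

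**(B) Cuttings by sampling** [9]. In fixed dimension $s$, let $m$ hyperplanes and a convex polytope with $O(1)$ facets be given, and let $r\ge2$. Cut the polytope by a random sample of $O(r\log r)$ of the hyperplanes, or by all of them if there are fewer. Triangulate the pieces without new vertices. This gives $O((r\log r)^s)$ simplices. With probability at least $1/2$, the interior of each is met by at most $m/r$ hyperplanes.

**(C) Linear programming** [19]. A linear program with $m$ constraints in fixed dimension is solved in $O(m)$ expected arithmetic operations. For short input the numbers remain short.

The next observation lets us move between strict and weak inequalities.

> **Gap Lemma.** Let $\ell_1,\ldots,\ell_m$ be affine functions of a fixed number of variables, with short integer coefficients. There is an integer $U=2^{O(B)}$ such that, for every index set $S$, the maximum
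> $$g_S=\max_\theta\ \min\big(1,\ \min_{i\in S}\ell_i(\theta)\big)$$
> is attained with all $|\theta_j|<U$, and either $g_S=0$ or $|g_S|>1/U$.

**Proof:** The number $g_S$ is the value of a feasible, bounded linear program. Its optimal set contains a minimal face, which is the solution set of some of its constraints taken as equations. By Cramer's rule this face contains a point whose coordinates, including $g_S$, are ratios of integer minors of bounded order. Take $U$ larger than an a priori bound on these minors. ■

Thus the system $\ell_i>0$, $i\in S$, is solvable exactly when $\ell_i\ge1/U$, $i\in S$, is solvable, and the latter then has a solution in the box $|\theta_j|\le U$. Likewise $\ell_i\ge0$, $i\in S$, is solvable exactly when $\ell_i\ge-1/U$, $i\in S$, is.

Our first algorithm receives an integer $q$ and $m=O(n)$ inequalities $\ell_i(\theta)>0$ in $R^d$, with short integer coefficients. It looks for a point that satisfies at least $q$ of them.

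**Algorithm T:**

- take $U$ from the Gap Lemma
- for each two-dimensional plane $\Pi$ that is an intersection of $d-2$ of the hyperplanes $\ell_i=1/U$ and $\theta_j=\pm U$ (for $d=2$, take $\Pi=R^2$)
  - restrict the inequalities $\ell_i\ge1/U$ to $\Pi$, and write them as $\ell'_i\ge0$ with short integer coefficients in two variables
  - set aside those that are constant; let $q'$ be $q$ minus the number of these that are true
  - relax the others to $\ell'_i\ge-1/U'$, with $U'$ from the Gap Lemma for the $\ell'_i$
  - shear so that no boundary is vertical, and use (A) to obtain trapezoids whose lists have at most $N-4$ lines
  - for each trapezoid $\tau$
    - let $c_\tau$ count the halfplanes outside its list that contain it
    - form a block from its list, with weights 1, and its $s_\tau\le4$ defining halfplanes, with weights $N$
    - give the block the target $s_\tau N+\max(0,q'-c_\tau)$
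  - apply the Main Lemma to these blocks
  - recompute exactly, one at a time, the blocks reported to reach their targets
  - at the first confirmation, take the inequalities $\ell_i>0$ so identified, find a common solution by (C), and return it
- return "none"

> **Test Lemma.** Algorithm T takes expected time
>
> (9) $$O(m^dB^{4\gamma}/w)+m^{d-1}B^{O(1)}.$$
>
> Any point it returns satisfies at least $q$ inequalities. If such a point exists, it returns "none" with probability at most $2^{-B^\gamma/2}$.

**Proof:** The list of a trapezoid has total weight less than $N$. So a block reaches its target only at a point of its closed trapezoid, and at least $q'$ relaxed inequalities hold there. By the Gap Lemma their unrelaxed forms have a common solution on $\Pi$. Together with the true constant inequalities, they give at least $q$ original inequalities with a common solution. The linear program in the Gap Lemma finds one.

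Conversely, suppose $q$ inequalities, indexed by $S$, have a common solution. The polytope defined by $\ell_i\ge1/U$, $i\in S$, and $|\theta_j|\le U$ is then nonempty. It has a vertex, which lies on $d$ independent bounding hyperplanes, and therefore on one of the planes $\Pi$. The relaxed inequalities from $S$ hold in a neighborhood of that vertex in $\Pi$. This neighborhood meets the interior of some trapezoid. Each of these inequalities either belongs to the list of that trapezoid or holds throughout it. Its block therefore reaches the target, and the Main Lemma reports this with the stated probability.

Consider the time for one plane. We use (A) with $r=O(1+m/N)$, so $O(r^2)$ blocks are expected. To obtain the $c_\tau$, choose a point inside each trapezoid and split the lines into $O(m/r)$ groups of at most $r$. For one group, a plane sweep counts the halfplanes containing each chosen point in $O(r^2\log m)$ expected operations. Add the counts over the groups, and subtract the contribution of each trapezoid's own list. Since $\log m=O(B)$ and $N\ge B^5$, all this geometry takes expected time

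$$O(mrB^3)=O(m^2/w+mB^3).$$

The Main Lemma takes expected time $O(m^2B^{4\gamma}/w)+B^{O(1)}$. An exact recomputation, by sorting along each line, takes $O(N^3)$ time. A false report has probability at most $2^{-B^\gamma/2}$, so false reports cost $O(1)$ per block on average. Only one true report is ever checked. There are $O(m^{d-2})$ planes, and (9) follows. ■

Bisection on the value of $f$ would call Algorithm T on the order of $B$ times, and this would cancel the gain. We therefore bisect only after the problem has been made smaller.

For a set $I$ of $h$ indices put $t_I=\min_\theta\max_{i\in I}|r_i(\theta)|$. Then $t^*=\min f=\min_It_I$. As in the Gap Lemma, there is an integer $V=2^{O(B)}$ such that each $t_I$ has numerator and denominator less than $V$, and is attained with all $|\theta_j|<V$. Distinct values of $t_I$ differ by more than $V^{-2}$. Put

$$T=V^3,\qquad t^\circ=\lfloor V^2t^*\rfloor+1\le T.$$

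Then

(10) $$V^2t_I<t^\circ\quad\text{implies}\quad t_I=t^*.$$

Consider the $2n$ inequalities

(11) $$V^2r_i(\theta)<t,\qquad -V^2r_i(\theta)<t$$

in the variables $(\theta,t)\in R^{d+1}$. Each remains true when $t$ increases. For $t>0$, the number that hold is $n$ plus the number of $i$ with $V^2|r_i(\theta)|<t$.

A *subproblem* is a triple $(\Omega,\mathcal H,q)$. Here $\mathcal H$ is a subset of (11) and $q\ge0$ is an integer. The region $\Omega$ is a bounded open convex polytope in $0<t<T+1$, with $O(1)$ facets having short coefficients. We require that a point of $\Omega$ stay in $\Omega$ when $t$ is raised to any value below $T+1$.

A *witness* is a point of $\Omega$ satisfying at least $q$ members of $\mathcal H$. The *value* of the subproblem is the least integer $t$ at which there is a witness, or $T+1$ if there is no such integer. The *root* subproblem has $\Omega=(-V,V)^d\times(0,T+1)$, all of (11), and $q=n+h$. Its value is $t^\circ$.

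One call of Algorithm T, on $O(|\mathcal H|+1)$ inequalities, looks for a witness at a given integer $t$. Substitute $t$, include each facet inequality $|\mathcal H|+1$ times, and increase $q$ by the total number of these copies. A point that violates a facet cannot reach the new target.

Let $r=\lceil B^\gamma\rceil$. To *split* a subproblem, apply (B) to $\Omega$ and the boundaries of $\mathcal H$, repeating until it succeeds. Each simplex $\sigma$ defines a child as follows.

- Its region is obtained by sweeping the interior of $\sigma$ upward to $t=T+1$. This is the interior of the convex hull of $\sigma$ and its projection on that hyperplane.
- Its inequalities are those whose boundaries meet the interior of $\sigma$.
- Its target is $q$ minus the number of members of $\mathcal H$ that hold throughout the interior of $\sigma$, or zero if that is negative.

There are $\tilde O(r^{d+1})$ children, each with at most $|\mathcal H|/r$ inequalities. Direct computation finds them in expected time $nB^{O(1)}$.

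A witness for a child is a witness for its parent, because membership in $\Omega$ and the inequalities (11) both persist as $t$ rises. Conversely, let $(\theta,t)$ be a witness for the parent. The witnesses form an open set, so there is one, $(\theta',t')$, with $t'<t$, in the interior of some $\sigma$. It is a witness for that child, and so is $(\theta',t)$. Therefore

(12) $$\text{the value of a subproblem is the least value of its children.}$$

Let $J=\lceil1/\gamma\rceil$. We split only to this constant depth, so all coefficients remain short.

**Algorithm F**, for a subproblem at depth $i$:

- if $i=J$, find its value by bisection on $\{1,\ldots,T+1\}$ using Algorithm T, and return it
- split the subproblem, and set $b\leftarrow T+1$
- for each child, in uniformly random order
  - use Algorithm T to look for a witness of the child at $t=b-1$
  - if one is found, apply Algorithm F to the child at depth $i+1$, and replace $b$ by the smaller of $b-1$ and the result
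- return $b$

To obtain the fit, run Algorithm F on the root at depth 0, and keep the witness $(\theta,t)$ of least $t$ found in any test. Choose $h$ indices with $V^2|r_i(\theta)|<t$. Minimize the largest absolute residual over these indices by (C), and return the minimizer. If no witness was found, return $\theta=0$.

**Proof of the Theorem:** Suppose first that no test errs. By (12) and induction, each call returns the value of its subproblem, and a witness at $t^\circ$ is found. By (10) the chosen indices have $t_I=t^*$. The final linear program therefore returns a global minimizer of $f$.

The recursion has constant depth and $B^{O(1)}$ children per node, and each bisection uses $O(B)$ tests. So there are at most $B^{O(1)}$ tests in any run. By the Test Lemma, the probability that some test errs is at most

(13) $$B^{O(1)}2^{-B^\gamma/2}.$$

For the time, first consider the run in which all answers are correct. A child is entered only if its value is smaller than the values of all earlier children. For the $j$-th child in random order this has probability at most $1/j$. Each call thus makes $O(\log B)$ recursive calls on average, and the expected total number of calls is $\tilde O(1)$.

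A call at depth less than $J$ performs $\tilde O(r^{d+1})$ tests of size $O(n/r)$. A call at depth $J$ performs $O(B)$ tests of size $O(n/B)$, since $r^J\ge B$. By (9), the expected time, including the splits and the final linear program, is

(14) $$\tilde O\big(rn^dB^{4\gamma}/w\big)+n^{d-1}B^{O(1)}=O(n^dB^{6\gamma}/w)+n^{d-1}B^{O(1)}.$$

The actual run follows this one until its first error. After an error, the remaining tests and splits take expected time at most $n^dB^{O(1)}$. By (13), their contribution to the expectation is $O(n^d/w)$.

Finally choose $\delta<\gamma$ so small that $B\le n^\delta$ makes the last term of (14) $O(n^d/w)$. Since $6\gamma=\varepsilon$, the expected time is $O(n^dB^\varepsilon/w)$. For large $n$, (13) is at most $2^{-B^\delta}$. Bounded $n$ is handled by exhaustive search. ■

The constants are far too large for practical use. The algorithm may also, with small probability, return a fit that is not optimal. Since it reads the binary digits of the data, it does not improve the deterministic $O(n^2)$ bound of [13] for arbitrary real coordinates. For $O(\log n)$-bit data on $O(\log n)$-bit words, the saving is nearly a factor of $\log n$, and we do not know whether the exponent of $n$ can be lowered. Fischer [11] discusses the present state of hardness evidence for the related problem of halfplane depth.
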